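\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pa}{\partial_\alpha}
\newcommand{\gh}{\widehat g}

\title{Branching Characteristics and the Optimal Growth Rate of\\ Gradient Noise in Inference from Marginal Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased gradient estimators are constructed for fitting an ordinary differential equation with random initial state and hidden variables to moments of an observed marginal. For $N$ characteristics, horizon $T$ and Lipschitz constant $L_R$, Wang and Jacobs bounded the variance of their estimator by $O(T^2e^{2L_RT}/N)$. Here each characteristic is branched once, at a random time, and the finite difference between the branches is weighted so that its bias cancels exactly. Under the same assumptions on the dynamics, the variance is $O(e^{L_RT}/N)$ for every bounded test function of H\"older exponent $s>1/2$. No hyperbolicity, mixing or dynamical noise is required. The exponent is also halved for randomly shifted histogram bins. A multilevel version allows the initial density and the divergence to have only fractional regularity $r>1-s$, and its variance grows at the rate $2L_R\max\{1/2,\,1-s,\,1-r\}$. A lower bound for all algorithms that examine $N$ characteristics, including adaptive and biased ones, shows that this rate is optimal. The bounds match up to constants, except for a factor $T^2$ when $r$ or $s$ equals $1/2$.
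\end{abstract}

\section{Introduction}

Many inference problems concern a parametrized dynamical system
\begin{equation}\label{eq:ode}
\dot q(t)=R(q(t),t;\alpha),\qquad q(0)=q_0\sim f_0,\qquad q=(x,y)\in\R^{d_x}\times\R^{d_y}=\R^d,
\end{equation}
in which $x$ is observed, $y$ is latent and $\alpha\in\R^p$ is unknown. The density $f_t$ of $q(t)$ solves the Liouville equation $\partial_tf_t+\nabla\cdot(f_tR)=0$. The data are moments of its $x$-marginal, to be compared with
\begin{equation}\label{eq:mu}
\mu(\alpha):=\E\,\varphi(x(T))
\end{equation}
for chosen test functions $\varphi$. When $\alpha$ is fitted by stochastic gradient descent, the number of trajectories that must be simulated is set by the variance of the gradient estimator.

Wang and Jacobs \cite{WJ1} estimate the gradient by differentiating the log-density along backward characteristics (the score form) and inserting the result into a crossed U-statistic. Their variance theorem gives the bound $49M_\varphi^4\Gamma_T^2/N$. Here $M_\varphi$ bounds the test function, and $\Gamma_T^2$ is of order $T^2e^{2L_RT}$, with $L_R$ the Lipschitz constant of $R$. They name this growth as the main limitation of the method. A revised version \cite{WJ2} adds the pathwise form, which differentiates the trajectory, and computes the variance of the U-statistic exactly. The rate $2L_R$ cannot be removed by a finer analysis of these estimators: Section~\ref{sec:saddle} gives one linear system on which both forms attain it.

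The same obstacle is familiar in ensemble sensitivity analysis of chaos \cite{LAH,CFTW}, where several ways around it are known. For uniformly hyperbolic systems, stable and unstable directions can be treated separately \cite{NiFast,CW}. For stochastic dynamics, part of the derivative can be moved onto the noise, as in Ni's path-kernel and divergence-kernel methods \cite{NiPath,NiScore,NiDiv}. A general deterministic system \eqref{eq:ode} has neither structure. Closest in spirit to the present work is the blended response of Abramov and Majda \cite{AM}. It uses tangent dynamics at short lags and a quasi-Gaussian score at long lags, and is therefore approximate. Panda et al.\ \cite{Panda} evaluate an adjoint Liouville formula with a learned density. Mixtures of pathwise and score estimators are also standard \cite{Mohamed,Oden}, but no fixed mixture lowers the rate on the example just mentioned.

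In this paper, the best possible rate is determined. Let $\lambda_+$ and $\lambda_-$ bound the rates of expansion and contraction of the flow; the choice $\lambda_\pm=L_R$ is always admissible. Let $s$ be the H\"older exponent of the test function and $r$ the regularity of the model data. The setting of \cite{WJ1} corresponds to $r=1$. The optimal worst-case mean-square error is shown to be of order $e^{2\gamma(r,s)T}/N$, where
\begin{equation}\label{eq:gamma}
\boxed{\ \gamma(r,s):=\max\Bigl\{\frac{\lambda_+\lambda_-}{\lambda_++\lambda_-},\ (1-s)\lambda_-,\ (1-r)\lambda_+\Bigr\}.\ }
\end{equation}
This holds up to a factor $T^2$ at one critical value of each exponent, and up to constants otherwise. Theorem~\ref{thm:main} gives the upper bound in the setting of \cite{WJ1}, for all $0\le s\le1$. In particular, it replaces $T^2e^{2L_RT}$ by $e^{L_RT}$ for Hermite functions, Fourier features and all other bounded test functions with $s>1/2$. Theorem~\ref{thm:rough} treats $r+s>1$, including problems in which neither the pathwise nor the score form is available. Theorem~\ref{thm:lower} is the lower bound. It also shows that the rate $2L_R$ cannot be lowered if the test function is only assumed to be bounded.

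Several ingredients are borrowed. The forward equation for the spatial score is the noise-free case of the divergence method \cite{NiScore,NiDiv}. Correcting a score estimator by a differentiable surrogate is the idea of Grathwohl et al.\ \cite{Grathwohl}; the surrogate here is a Gaussian smoothing, as in \cite{NS}. The multilevel estimator combines Young's summation argument \cite{Young} with randomized telescoping \cite{RG}, which was applied to finite differences of smooth functions in \cite{MH}. The lower bound uses Bakhvalov's random signs \cite{Bakhvalov}. The new elements are the two branching estimators, the matching of their length scales to the branching time, and the sharp exponent \eqref{eq:gamma}.

Section~\ref{sec:forward} bounds the regularity of the transported density. Section~\ref{sec:inverse} derives the estimators and states the algorithm. The upper and lower bounds are proved in Section~\ref{sec:conv}, and Section~\ref{sec:examples} works out two examples in closed form.

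\section{Characteristic forward problem}\label{sec:forward}

\paragraph{Notation.}
Points of the state space are written $Q$, and $q(t)$ is the characteristic started at $q_0\sim f_0$. The projection onto the observed block is $\Pi$, and $\nabla$ is the gradient in the state. Set
\[
B:=\pa R\in\R^{d\times p},\qquad h:=\nabla\cdot R .
\]
The Euclidean and Frobenius norms are written $|\cdot|$. For a random vector, $\|X\|_2:=(\E|X|^2)^{1/2}$ and $\Var X:=\E|X-\E X|^2$. The class $C_b^1$ consists of bounded $C^1$ functions with bounded gradient. Dependence on $\alpha$ is usually suppressed, and all differential equations are solved exactly.

\begin{assumption}[Flow]\label{ass:flow}
The set $\mathcal A\subset\R^p$ is open, $R$ is $C^1$ on $\R^d\times[0,T]\times\mathcal A$, and $\nabla R$ has operator norm at most $L_R$. For positive constants $M_R$ and $\lambda_\pm$, everywhere
\[
|B|\le M_R,\qquad -\lambda_-|v|^2\le v^\top\nabla R\,v\le\lambda_+|v|^2\quad(v\in\R^d).
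\]
\end{assumption}

This assumption is in force throughout. It is combined with one of the following two, whose bounds are uniform in $(t,\alpha)$.

\begin{assumption}[Differentiable data]\label{ass:smooth}
The divergence $h$ is $C^1$ in $(Q,\alpha)$, with $|\nabla h|\le L_h$ and $|\pa h|\le M_h$. Moreover, $f_0\in W^{1,1}(\R^d)$ and $\|\nabla\log f_0(q_0)\|_2\le C_{\nabla f}$.
\end{assumption}

\begin{assumption}[Data of regularity $r$]\label{ass:rough}
For some $0<r\le1$ and $H<\infty$, and all $Q,v\in\R^d$,
\[
|h(Q+v,t)-h(Q,t)|+|B(Q+v,t)-B(Q,t)|\le H|v|^r,\qquad
\bigl\|\sqrt{f_0}(\cdot+v)-\sqrt{f_0}\bigr\|_{L^2}\le H|v|^r .
\]
\end{assumption}

Assumptions~\ref{ass:flow} and~\ref{ass:smooth} are the hypotheses of the variance theorem in \cite[Section~4]{WJ1}, except that $f_0$ must be weakly differentiable across the boundary of its support. Such a condition is needed for the score form itself, and \cite{WJ2} imposes a stronger one. Indeed, for $\dot x=\alpha$ and uniform $f_0$, the score vanishes almost surely although $\mu$ need not be constant. A uniform density on a box satisfies the condition on $f_0$ in Assumption~\ref{ass:rough} with $r=1/2$.

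Let $\Phi_{t'\to t}$ be the flow map from time $t'$ to time $t$. It is a $C^1$ diffeomorphism, and its Jacobian at $q(t')$ is denoted by $\Psi(t,t')$. Gr\"onwall's inequality for the squared length of a tangent vector gives
\begin{equation}\label{eq:lip}
\operatorname{Lip}(\Phi_{t'\to t})\le e^{\lambda_+(t-t')},\qquad
\operatorname{Lip}(\Phi_{t\to t'})\le e^{\lambda_-(t-t')}\qquad(t'\le t).
\end{equation}
The density is given by Liouville's formula
\begin{equation}\label{eq:density}
f_t(Q)=f_0(\Phi_{t\to0}Q)\exp\Bigl(-\int_0^th(\Phi_{t\to t'}Q,t')\,dt'\Bigr).
\end{equation}
The next lemma says that $f_t$ is regular below the length scale $e^{-\lambda_-t}$.

\begin{lemma}[Regularity of the transported density]\label{lem:density}
\emph{(a)} Under Assumption~\ref{ass:smooth}, $f_t\in W^{1,1}(\R^d)$, and $\nabla\log f_t(q(t))$ equals almost surely the solution $\zeta(t)$ of
\begin{equation}\label{eq:zeta}
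\dot\zeta=-(\nabla R)^\top\zeta-\nabla h,\qquad \zeta(0)=\nabla\log f_0(q_0),
\end{equation}
with coefficients evaluated along $q$. It satisfies $\|\zeta(t)\|_2\le(C_{\nabla f}+L_h/\lambda_-)e^{\lambda_-t}$.

\emph{(b)} Under Assumption~\ref{ass:rough}, there is $C=C(d,r,H,\lambda_-)$ such that
\[
\bigl\|\sqrt{f_t}(\cdot+v)-\sqrt{f_t}\bigr\|_{L^2}\le C\min\{1,e^{\lambda_-t}|v|\}^r .
\]
\end{lemma}

\begin{proof}
(a) The first factor in \eqref{eq:density} is a $W^{1,1}$ function composed with a bi-Lipschitz diffeomorphism, and the second is in $C_b^1$. Hence $f_t\in W^{1,1}$, and the chain rule gives
\[
\nabla\log f_t(q(t))=\Psi(0,t)^\top\nabla\log f_0(q_0)-\int_0^t\Psi(t',t)^\top\nabla h(q(t'),t')\,dt' .
\]
This is Duhamel's formula for \eqref{eq:zeta}. The bound follows from \eqref{eq:lip}.

(b) The left side is at most $2$, so assume $0<\delta:=e^{\lambda_-t}|v|\le1$. Put $F:=\sqrt{f_0}$, $\chi(Q):=\Phi_{t\to0}(\Phi_{0\to t}Q+v)$ and $J:=\det\nabla\chi$. By \eqref{eq:lip} and Liouville's formula,
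\[
|\chi(Q)-Q|\le\delta,\qquad
|\log J|\le H\int_0^t\bigl(e^{\lambda_-(t-t')}|v|\bigr)^rdt'\le\frac{H\delta^r}{r\lambda_-}.
\]
Change variables by $\Phi_{0\to t}$ and use $\|\sqrt J\,F\circ\chi\|_{L^2}=1$. This yields
\[
\bigl\|\sqrt{f_t}(\cdot+v)-\sqrt{f_t}\bigr\|_{L^2}
=\|\sqrt J\,F\circ\chi-F\|_{L^2}
\le\sup|1-J^{-1/2}|+\|F\circ\chi-F\|_{L^2}.
\]
The first term is at most $C\delta^r$. For the second, let $m(Q)$ be the mean of $|F(Q+z)-F(Q)|^2$ over $|z|\le2\delta$, so that $\int m\le H^2(2\delta)^{2r}$. The ball of radius $\delta$ about $Q$ lies within distance $2\delta$ of both $Q$ and $\chi(Q)$. Averaging the triangle inequality over this ball gives
\[
|F(\chi(Q))-F(Q)|^2\le2^{d+1}\bigl(m(Q)+m(\chi(Q))\bigr).
\]
Since $\int m\circ\chi\le(\sup J^{-1})\int m$, integration completes the proof.
\end{proof}

\section{Inverse problem -- parameter inference}\label{sec:inverse}

The weak loss of \cite{WJ1} is a sum of squared misfits over test functions and observation times. As in the variance theorem there, it suffices to treat one term. Fix a Borel function with $|\varphi|\le M_\varphi$, and let $\tilde\mu$ be its integral against the observed density. The term and its gradient are
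\[
\mathcal J(\alpha):=\tfrac12\Delta^2,\qquad g:=\pa\mathcal J=\Delta\,\pa\mu,\qquad\text{where }\Delta:=\mu(\alpha)-\tilde\mu .
\]

\subsection{Parameter sensitivity along branching characteristics}

Pull the test function back to time $t$ by setting
\[
u_t(Q):=\varphi(\Pi\,\Phi_{t\to T}Q),\qquad\text{so that}\qquad u_t(q(t))=\varphi(x(T)).
\]
Write $B_t:=B(q(t),t)$. Under Assumption~\ref{ass:smooth}, define
\begin{equation}\label{eq:W}
W_t:=\pa h(q(t),t)+B_t^\top\zeta(t),\qquad \kappa:=C_{\nabla f}+\frac{L_h}{\lambda_-}+\frac{M_h}{M_R}.
\end{equation}
Lemma~\ref{lem:density}(a) gives
\begin{equation}\label{eq:Wbound}
\|W_t\|_2\le M_R\kappa\,e^{\lambda_-t}.
\end{equation}
The two classical representations are recalled first, in the form needed below.

\begin{lemma}[Pathwise and score forms]\label{lem:forms}
\emph{(a)} If $\varphi\in C_b^1$, then $\mu$ is $C^1$ and
\begin{equation}\label{eq:pathwise}
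\pa\mu=\int_0^T\E\bigl[B_t^\top\nabla u_t(q(t))\bigr]dt .
\end{equation}
\emph{(b)} Under Assumption~\ref{ass:smooth}, every $u\in C_b^1(\R^d)$ satisfies
\begin{equation}\label{eq:ibp}
\E\bigl[B_t^\top\nabla u(q(t))+u(q(t))W_t\bigr]=0 .
\end{equation}
Moreover, for every bounded Borel $\varphi$, the moment $\mu$ is $C^1$ and
\begin{equation}\label{eq:score}
\pa\mu=\E[\varphi(x(T))\,G],\qquad G:=-\int_0^TW_t\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The derivative $\pa q(T)=\int_0^T\Psi(T,t)B_t\,dt$ is bounded and continuous in $\alpha$. Differentiation under the expectation proves (a).

For $\psi\in C_c^\infty$, differentiate $\int R\cdot\nabla\psi=-\int h\psi$ in $\alpha$ to obtain $\int B^\top\nabla\psi=-\int\psi\,\pa h$. Because $B$ and $\pa h$ are bounded, this extends to $\psi\in W^{1,1}$. The choice $\psi=uf_t$ gives \eqref{eq:ibp}. With $u=u_t$, it turns \eqref{eq:pathwise} into \eqref{eq:score} for $\varphi\in C_b^1$.

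For bounded Borel $\varphi$, take mollifications $\varphi_n$. They are uniformly bounded and converge to $\varphi$ in $L^2_{\rm loc}$. The event $\{|q_0|\le m,\ f_0(q_0)\le m\}$ does not depend on $\alpha$, and its probability tends to one as $m\to\infty$. Restricted to this event, the law of $q(T)$ has bounded density and bounded support, locally uniformly in $\alpha$. Thus $\|(\varphi_n-\varphi)(x(T))\|_2\to0$ locally uniformly in $\alpha$. By \eqref{eq:Wbound}, $\|G\|_2$ is bounded in $\alpha$. The moments of $\varphi_n$ and their gradients \eqref{eq:score} therefore converge locally uniformly, which proves the claim.
\end{proof}

The weight $G$ is the Eulerian sensitivity of \cite{WJ1}. The integrand of \eqref{eq:pathwise} can be large at early times, and that of \eqref{eq:score} at late times. The following identity introduces a free length scale that can be adapted to each time.

\begin{theorem}[Exact sensitivity from one branch]\label{thm:branch}
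Let Assumption~\ref{ass:smooth} hold, let $\varphi$ be bounded and Borel, and let $Z\sim\mathcal N(0,I_d)$ be independent of $q_0$. For arbitrary step lengths $\epsilon_t>0$, put
\begin{equation}\label{eq:X}
X(t):=\bigl[u_t(q(t)+\epsilon_tZ)-u_t(q(t))\bigr]\Bigl(W_t+\frac{B_t^\top Z}{\epsilon_t}\Bigr).
\end{equation}
Then $\pa\mu=\int_0^T\E X(t)\,dt$.
\end{theorem}

\begin{proof}
The function $\bar u(Q):=\E\,u_t(Q+\epsilon_tZ)$ belongs to $C_b^1$, and $\nabla\bar u(Q)=\epsilon_t^{-1}\E[u_t(Q+\epsilon_tZ)Z]$. Conditioning on $q_0$ and applying \eqref{eq:ibp} to $\bar u$ gives
\[
\E\Bigl[u_t(q(t)+\epsilon_tZ)\Bigl(W_t+\frac{B_t^\top Z}{\epsilon_t}\Bigr)\Bigr]=0 .
\]
Also $\E[u_t(q(t))B_t^\top Z]=0$. Hence $\E X(t)=-\E[\varphi(x(T))W_t]$, and \eqref{eq:score} applies.
\end{proof}

\subsection{Parameter sensitivity without a score}

Under Assumption~\ref{ass:rough}, the weight $W_t$ need not exist. It is replaced by differences of the density, which can be evaluated from \eqref{eq:density}. For $v\in\R^d$, let
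\[
D_{t,v}(Q):=\frac{B(Q,t)f_t(Q)-B(Q-v,t)f_t(Q-v)}{f_t(Q)+f_t(Q-v)},\qquad 0/0:=0 .
\]
Let $\theta$ be uniform on the unit sphere and $\iota$ uniform on $\{0,1\}$, independent of each other and of $q_0$. Define
\begin{equation}\label{eq:Xj}
\begin{aligned}
X_0(t)&:=d\,\bigl[u_t(q(t)+\theta)-u_t(q(t))\bigr]B_t^\top\theta,\\
X_j(t)&:=d\,2^j\bigl[u_t(\widehat Q+v)-u_t(\widehat Q)\bigr]D_{t,v}(\widehat Q)^\top\theta\qquad(j\ge1),
\end{aligned}
\end{equation}
where $v:=2^{-j}\theta$ and $\widehat Q:=q(t)+\iota v$. Each $X_j(t)$ uses at most three characteristics, including the sampled one. It involves no derivative of $\varphi$, $f_0$ or $h$.

\begin{proposition}[Multilevel representation]\label{prop:levels}
If $\varphi\in C_b^1$, then $\sum_{j\ge0}\E X_j(t)=\E[B_t^\top\nabla u_t(q(t))]$ for every $t$.
\end{proposition}

\begin{proof}
Condition on $\theta$, and write $b(Q):=f_t(Q)B(Q,t)^\top\theta$ and
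\[
I_j:=d\,2^j\int\bigl[u_t(Q+2^{-j}\theta)-u_t(Q)\bigr]b(Q)\,dQ .
\]
Then $\E[X_0(t)\mid\theta]=I_0$. For $j\ge1$, put $U(Q):=u_t(Q+v)-u_t(Q)$. The increment of $u_t$ over $2v$ is $U(Q)+U(Q+v)$, so
\[
I_j-I_{j-1}=d\,2^{j-1}\!\int\bigl[U(Q)-U(Q+v)\bigr]b(Q)\,dQ
=d\,2^{j-1}\!\int U(Q)\bigl[b(Q)-b(Q-v)\bigr]dQ .
\]
The point $\widehat Q$ has conditional density $\frac12(f_t(Q)+f_t(Q-v))$, so the last expression is $\E[X_j(t)\mid\theta]$. The partial sums therefore equal $\E I_j$. They converge to the stated limit by dominated convergence and $d\,\E[\theta\theta^\top]=\mathrm{Id}$.
\end{proof}

\subsection{Stochastic gradient}

The time integral in Theorem~\ref{thm:branch} is sampled. If $\tau$ is drawn independently from a positive density $\pi$ on $[0,T]$, then
\begin{equation}\label{eq:Y}
Y:=X(\tau)/\pi(\tau)
\end{equation}
has mean $\pa\mu$ whenever it is integrable. Given independent copies $(A_n,Y_n)$, $n=1,\dots,N$, of the pair $(\varphi(x(T))-\tilde\mu,\,Y)$, form the crossed U-statistic of \cite{WJ1},
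\begin{equation}\label{eq:ghat}
\gh:=\frac1{N(N-1)}\sum_{i\ne j}A_iY_j .
\end{equation}
The next bound is a standard use of Hoeffding's decomposition \cite{Hoeffding}; see \cite{WJ2} for the exact variance.

\begin{proposition}[Crossed estimator]\label{prop:cross}
Let $Y$ be any square-integrable vector with mean $\pa\mu$, and let $N\ge2$. Then $\E\gh=g$ and $\Var\gh\le7M_\varphi^2\|Y\|_2^2/N$.
\end{proposition}

\begin{proof}
Write $A_n=\Delta+a_n$ and $Y_n=b+e_n$, with $b=\pa\mu$, $\sigma=\|a_n\|_2$ and $v=\|e_n\|_2$. Then
\begin{equation}\label{eq:hoeff}
\gh-g=\frac1N\sum_n(a_nb+\Delta e_n)+\frac1{N(N-1)}\sum_{i\ne j}a_ie_j .
\end{equation}
The two sums are centered and orthogonal. In the second, terms with different index sets $\{i,j\}$ are orthogonal. Since $|b|^2+v^2=\|Y\|_2^2$, the Cauchy--Schwarz inequality gives
\[
\Var\gh\le\frac{(\sigma|b|+|\Delta|v)^2}{N}+\frac{2\sigma^2v^2}{N(N-1)}\le\frac{(3\sigma^2+\Delta^2)\|Y\|_2^2}{N}.
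\]
Finally, $\sigma\le M_\varphi$ and $|\Delta|\le2M_\varphi$.
\end{proof}

\subsection{Pseudo algorithm}

Algorithm~\ref{alg} computes one gradient estimate. Each sample needs two characteristics, one covector equation and a single evaluation of parameter derivatives. All integration is forward in time, and no $d\times p$ matrix is propagated.

\begin{algorithm}[ht]
\caption{Crossed gradient from branching characteristics}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\alpha$, $\varphi$, $\tilde\mu$, $N\ge2$; step lengths $\epsilon_t$ and time density $\pi$ from Theorem~\ref{thm:main}.
\For{$n=1,\dots,N$}
\State Draw $q_0\sim f_0$, $\tau\sim\pi$ and $Z\sim\mathcal N(0,I_d)$ independently.
\State Integrate \eqref{eq:ode} and \eqref{eq:zeta} up to time $\tau$.
\State Continue from $q(\tau)$ and from $q(\tau)+\epsilon_\tau Z$ to time $T$, with observed end points $x$ and $x'$.
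\State $A_n\gets\varphi(x)-\tilde\mu$ and $Y_n\gets[\varphi(x')-\varphi(x)](W_\tau+B_\tau^\top Z/\epsilon_\tau)/\pi(\tau)$.
\EndFor
\State \textbf{Output:} $\gh=\bigl[(\sum_nA_n)(\sum_nY_n)-\sum_nA_nY_n\bigr]/(N(N-1))$.
\end{algorithmic}
\end{algorithm}

\section{Convergence and optimality}\label{sec:conv}

\subsection{Convergence rate}

Introduce the constants
\[
\bar\lambda:=\lambda_++\lambda_-,\qquad
\lambda_*:=\frac{\lambda_+\lambda_-}{\bar\lambda},\qquad
t_*:=\frac{\lambda_+T}{\bar\lambda},\qquad
s_*:=\frac{\lambda_-}{\bar\lambda},\qquad
r_*:=\frac{\lambda_+}{\bar\lambda}.
\]
At time $t_*$, past contraction and future expansion balance: $\lambda_-t_*=\lambda_+(T-t_*)=\lambda_*T$. Let
\[
\omega_\varphi(\delta):=\sup\{|\varphi(x)-\varphi(x')|:|x-x'|\le\delta\}.
\]
A bounded test function is called $s$-H\"older if $\omega_\varphi(\delta)\le L_\varphi\delta^s$ for all $\delta>0$. Every bounded function is $0$-H\"older.

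\begin{theorem}[Finite-sample variance of the branching estimator]\label{thm:main}
Let Assumptions~\ref{ass:flow} and~\ref{ass:smooth} hold. Let $\varphi$ be bounded and Borel, and let $\omega\ge\omega_\varphi$ be positive and nondecreasing on $(0,\infty)$. Choose
\[
\epsilon_t:=\frac{e^{-\lambda_-t}}{\kappa},\qquad
w(t):=e^{\lambda_-t}\,\omega\bigl(\sqrt d\,\epsilon_te^{\lambda_+(T-t)}\bigr),\qquad
\Lambda_T:=\int_0^Tw(t)\,dt,\qquad \pi:=\frac{w}{\Lambda_T}.
\]
For every $N\ge2$, the output of Algorithm~\ref{alg} is unbiased and satisfies
\begin{equation}\label{eq:main}
\Var\gh\le\frac{175\,(M_\varphi M_R\kappa\Lambda_T)^2}{N}.
\end{equation}
If $\varphi$ is $s$-H\"older with $0\le s\le1$, one may take $\omega(\delta)=M_s\min\{1,\kappa\delta/\sqrt d\}^s$ with $M_s:=\max\{2M_\varphi,L_\varphi(\sqrt d/\kappa)^s\}$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_T\le M_s\Bigl(\frac1{\lambda_-}+\min\Bigl\{T,\frac1{\bar\lambda|s-s_*|}\Bigr\}\Bigr)e^{\gamma(1,s)T}.
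\end{equation}
In particular, $\lambda_\pm=L_R$ gives $\Var\gh\le Ce^{L_RT}/N$ for every $s>1/2$, with $C$ independent of $T$ and $N$.
\end{theorem}

\begin{proof}
Put $\delta_t:=\sqrt d\,\epsilon_te^{\lambda_+(T-t)}$ and $V:=1+|Z|/\sqrt d$. By \eqref{eq:lip}, the two branches end at distance at most $\delta_t|Z|/\sqrt d$. Subdividing a segment shows that $\omega_\varphi(a\delta)\le(1+a)\omega_\varphi(\delta)$ for $a>0$. Consequently,
\begin{equation}\label{eq:incr}
|u_t(q(t)+\epsilon_tZ)-u_t(q(t))|\le V\omega(\delta_t).
\end{equation}
The vector $Z$ is independent of $(W_t,B_t)$, and $\E[|Z|^2ZZ^\top]=(d+2)I_d$. Hence
\[
\|VW_t\|_2\le2\|W_t\|_2,\qquad
\|VB_t^\top Z\|_2\le\Bigl(1+\sqrt{\tfrac{d+2}{d}}\Bigr)M_R\le3M_R .
\]
Together with \eqref{eq:Wbound} and the choice of $\epsilon_t$, these give $\|X(t)\|_2\le5M_R\kappa\,w(t)$. Therefore
\begin{equation}\label{eq:Ybound}
\|Y\|_2^2=\int_0^T\frac{\|X(t)\|_2^2}{\pi(t)}\,dt\le25(M_R\kappa\Lambda_T)^2 .
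\end{equation}
Theorem~\ref{thm:branch} and Proposition~\ref{prop:cross} now yield unbiasedness and \eqref{eq:main}.

In the H\"older case, the proposed $\omega$ dominates $\min\{2M_\varphi,L_\varphi\delta^s\}$, and $\kappa\delta_t/\sqrt d=e^{-\bar\lambda(t-t_*)}$. Thus
\[
w(t)=
\begin{cases}
M_se^{\lambda_-t},&t\le t_*,\\
M_se^{\lambda_*T}e^{\bar\lambda(s_*-s)(t-t_*)},&t\ge t_*.
\end{cases}
\]
The integral over $[0,t_*]$ is at most $M_se^{\lambda_*T}/\lambda_-$. On $[t_*,T]$, the function $w$ is an exponential with end values $M_se^{\lambda_*T}$ and $M_se^{(1-s)\lambda_-T}$. Its integral is at most the larger end value times $\min\{T,1/(\bar\lambda|s-s_*|)\}$. This proves \eqref{eq:Lambda}.
\end{proof}

The constants $\lambda_\pm$, $\kappa$ and $s$ enter the algorithm only through $\epsilon_t$ and $\pi$. Misjudging them affects the variance but causes no bias.

Histogram bins are a principal reason for using the score form \cite{WJ2}. They are discontinuous, but after a random shift they are $1/2$-H\"older in mean square.

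\begin{corollary}[Histogram bins]\label{cor:bins}
Let Assumptions~\ref{ass:flow} and~\ref{ass:smooth} hold. Let $\varphi_z$ be the indicator of $z+[0,\eta)^{d_x}$, with $z$ uniform on an axis-parallel cube of side $\eta$. Run Algorithm~\ref{alg} with $s=1/2$, $M_\varphi=1$ and $L_\varphi=(\sqrt{d_x}/\eta)^{1/2}$. The output is unbiased for each $z$, and \eqref{eq:main}--\eqref{eq:Lambda} bound $\E_z\Var(\gh\mid z)$. For $\lambda_\pm=L_R$, this bound is $O((1+T)^2e^{L_RT}/N)$.
\end{corollary}

\begin{proof}
If $\varphi_z(x)\ne\varphi_z(x')$, then for some $i$ a point of $z_i+\eta\mathbb Z$ lies between $x_i$ and $x_i'$. A union bound gives
\[
\E_z|\varphi_z(x)-\varphi_z(x')|^2\le\min\{1,\sqrt{d_x}\,|x-x'|/\eta\}\le\omega(|x-x'|)^2 .
\]
Also $\omega(a\delta)\le(1+a)\omega(\delta)$. Hence \eqref{eq:incr} holds in root mean square over $z$. Neither $\pi$ nor the second factor in \eqref{eq:X} depends on $z$, so \eqref{eq:Ybound} holds on average over $z$. Apply Theorem~\ref{thm:branch} and Proposition~\ref{prop:cross} for each $z$, and average.
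\end{proof}

\begin{remark}[Differentiable test functions]
If $\varphi\in C_b^1$ with $|\nabla\varphi|\le L_\varphi$, the dependence on $d$ can be removed. By \eqref{eq:pathwise} and \eqref{eq:ibp},
\[
Y^\circ:=-\varphi(x(T))\int_0^{t_*}W_t\,dt+\int_{t_*}^TB_t^\top\nabla u_t(q(t))\,dt
\]
has mean $\pa\mu$. By \eqref{eq:lip} and \eqref{eq:Wbound}, $\|Y^\circ\|_2\le M_R(\kappa M_\varphi/\lambda_-+L_\varphi/\lambda_+)e^{\lambda_*T}$. This is the time splitting of \cite{AM}, with the exact transported score in place of a Gaussian approximation.
\end{remark}

The next theorem dispenses with differentiability of the data.

\begin{theorem}[Finite-sample variance for rough data]\label{thm:rough}
Let Assumptions~\ref{ass:flow} and~\ref{ass:rough} hold, and let $\varphi$ be $s$-H\"older with $1-r<s\le1$. Then $\mu$ is $C^1$. Put
\[
w_j(t):=2^j\min\{1,2^{-j}e^{\lambda_+(T-t)}\}^s\min\{1,2^{-j}e^{\lambda_-t}\}^r,\qquad
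\Lambda:=\int_0^T\sum_{j\ge0}w_j(t)\,dt .
\]
Draw $(\tau,j)$ with density $w_j(t)/\Lambda$, and use $Y:=\Lambda X_j(\tau)/w_j(\tau)$ in \eqref{eq:ghat}. For $N\ge2$, the estimator $\gh$ is unbiased and
\[
\Var\gh\le\frac{C\,e^{2\gamma(r,s)T}}{N}\times
\begin{cases}1,&r\ne r_*\text{ and }s\ne s_*,\\(1+T)^2,&\text{otherwise.}\end{cases}
\]
The constant $C$ depends only on $d,r,s,\lambda_\pm,M_R,H,M_\varphi$ and $L_\varphi$.
\end{theorem}

\begin{proof}
\emph{Size of a level.} Condition on $\theta$, and let $v=2^{-j}\theta$. By \eqref{eq:lip},
\[
|u_t(Q+v)-u_t(Q)|\le(2M_\varphi+L_\varphi)\min\{1,2^{-j}e^{\lambda_+(T-t)}\}^s .
\]
With $f=f_t(Q)$ and $f'=f_t(Q-v)$,
\[
|D_{t,v}(Q)|\le H|v|^r+M_R\frac{|f-f'|}{f+f'},\qquad
\Bigl(\frac{f-f'}{f+f'}\Bigr)^2\,\frac{f+f'}2\le\bigl(\sqrt f-\sqrt{f'}\bigr)^2 .
\]
Lemma~\ref{lem:density}(b) therefore gives $\|D_{t,v}(\widehat Q)\|_2\le C\min\{1,2^{-j}e^{\lambda_-t}\}^r$. It follows that
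\begin{equation}\label{eq:level}
\|X_j(t)\|_2\le C(M_\varphi+L_\varphi)\,w_j(t),
\end{equation}
with $C$ independent of $\varphi$. This also holds for $j=0$, because $w_0=1$. As in \eqref{eq:Ybound}, $\|Y\|_2\le C\Lambda$.

\emph{Summation.} Let $P_+:=e^{\lambda_+(T-t)}$ and $P_-:=e^{\lambda_-t}$. Lowering $r$ or $s$ can only increase $w_j$. In bounding $\Lambda$, an exponent equal to $1$ may thus be lowered slightly, keeping it above its critical value and keeping $r+s>1$. This leaves $\gamma$ unchanged, so assume $r,s<1$. Use $w_j\le2^{j(1-s)}P_+^s$ for $2^j\le P_-$, and $w_j\le2^{j(1-r-s)}P_+^sP_-^r$ for $2^j>P_-$. Both series are geometric. Exchanging the roles of $(s,P_+)$ and $(r,P_-)$ gives a second bound, so
\[
\sum_jw_j(t)\le C\min\{P_+^sP_-^{1-s},\ P_+^{1-r}P_-^r\}.
\]
Both expressions equal $e^{\lambda_*T}$ at $t_*$. The first has logarithmic slope $\bar\lambda(s_*-s)$ and equals $e^{(1-s)\lambda_-T}$ at $T$. The second has logarithmic slope $\bar\lambda(r-r_*)$ and equals $e^{(1-r)\lambda_+T}$ at $0$. Integrate the first over $[t_*,T]$ and the second over $[0,t_*]$. This gives $\Lambda\le Ce^{\gamma(r,s)T}$, with an extra factor $1+T$ if a slope vanishes.

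\emph{Unbiasedness.} The mean of $Y$ is $b[\varphi]:=\int_0^T\sum_j\E X_j(t)\,dt$, which is linear in $\varphi$. It equals $\pa\mu$ for $\varphi\in C_b^1$, by Proposition~\ref{prop:levels} and \eqref{eq:pathwise}. In general, fix $s'\in(1-r,s)$. Mollifications $\varphi_n\in C_b^1$ converge to $\varphi$ uniformly and have bounded $s$-H\"older constants. Hence the $s'$-H\"older constant of $\varphi_n-\varphi$ tends to zero. The first two steps, applied with $s'$, show that $b[\varphi_n]\to b[\varphi]$ uniformly in $\alpha$. The moments converge uniformly as well. Thus $\mu$ is $C^1$ with $\pa\mu=b[\varphi]$, and Proposition~\ref{prop:cross} completes the proof.
\end{proof}

\begin{remark}[Stochastic-approximation bound]
For several test functions and observation times, the estimators are added, and the standard deviation of the sum is at most the sum of the standard deviations. Suppose that $\mathcal A=\R^p$, that the full loss $\mathcal J$ has an $L_g$-Lipschitz gradient, and that the total variance is at most $\mathcal V$. The usual descent inequality \cite{GL} for $n$ steps of size $\eta\le1/L_g$ gives
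\[
\min_{\ell<n}\E|\pa\mathcal J(\alpha_\ell)|^2\le\frac{2\mathcal J(\alpha_0)}{\eta n}+L_g\eta\mathcal V .
\]
For $r,s>1/2$, a prescribed $\mathcal V$ is now reached with $N=O(e^{L_RT})$ characteristics per step.
\end{remark}

\subsection{Optimality}

\begin{definition}[Characteristic algorithm]
An \emph{$N$-characteristic algorithm} knows $\varphi$, $f_0$, $\tilde\mu$, $T$ and a family of candidate vector fields. It selects at most $N$ triples $(Q,t,\alpha)$, possibly at random and depending on earlier answers. For each, it receives the characteristic through $(Q,t)$ on all of $[0,T]$, together with the values of $R$ and all its derivatives along it. It then returns an estimate $\gh$ of $g$ at $\alpha=0$.
\end{definition}

This includes the pathwise and score estimators, finite differences in $\alpha$, and importance or stratified sampling. The estimators above are $2N$- and $3N$-characteristic algorithms.

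\begin{theorem}[Lower bound]\label{thm:lower}
Let $\lambda_\pm>0$, $0<r\le1$, $0\le s\le1$, $T\ge1$ and $N\ge1$. Call a finite family of models \emph{admissible} if:
\begin{itemize}
\item $d_x=d_y=p=1$ and $\mathcal A=(-1,1)$;
\item the models share $\varphi$, $f_0$ and $\tilde\mu$, the functions $R$, $\varphi$, $f_0$ are $C^\infty$, and $\varphi$ is $s$-H\"older;
\item Assumptions~\ref{ass:flow} and~\ref{ass:rough} hold, as does Assumption~\ref{ass:smooth} when $r=1$, with $L_R=\max\{\lambda_+,\lambda_-\}$ and with the remaining constants, including $M_\varphi$ and $L_\varphi$, at most $10$.
\end{itemize}
There is $c=c(\lambda_+,\lambda_-)>0$ such that the following hold.

\emph{(a)} For some admissible family, every $N$-characteristic algorithm has
\[
\E|\gh-g|^2\ge c\,e^{2\gamma(r,s)T}/N
\]
on at least one member.

\emph{(b)} For every $\eta>0$, there is an admissible family on which the average of $g^2$ is at most $\eta$, while every $N$-characteristic algorithm that is unbiased on the family has average variance at least $c\,e^{2\gamma(r,s)T}/N$.
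\end{theorem}

\begin{proof}
\emph{Dynamics.} The flow contracts, receives a push whose sign depends on the latent variable, and then expands. Fix $\psi\in C_c^\infty((0,1))$ with values in $[0,1]$ and maximum $1$. Set $\ell:=\sup|\psi'|/\min\{1,\lambda_+,\lambda_-\}\ge1$. For $\xi\in\{\pm1\}^n$, let
\[
\psi_\xi(y):=\sum_{i=0}^{n-1}\xi_i\,\psi(y/\ell-i).
\]
For $t_0\in[0,T-1]$, let $a$ be a smooth nondecreasing function that equals $-\lambda_-$ for $t\le t_0$, vanishes on $[t_0+\frac13,t_0+\frac23]$, and equals $\lambda_+$ for $t\ge t_0+1$. With $\beta(t):=\psi(3(t-t_0)-1)$, consider
\[
\dot x=a(t)x+\alpha\beta(t)\psi_\xi(y),\qquad\dot y=0 .
\]
Since $a\beta=0$, the matrix $\nabla R$ has at most one nonzero entry at each point. That entry is either $a(t)$ or has size at most $\min\{1,\lambda_+,\lambda_-\}$. Moreover, $h=a(t)$, $|B|\le1$, and $B$ is $1$-Lipschitz in the state. All conditions on $R$ follow.

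Put $\bar\beta:=\int\beta=\frac13\int\psi$, $m:=\exp\int_0^{t_0+1/2}a$ and $\delta:=\exp\int_0^Ta$. Then
\begin{equation}\label{eq:xT}
x(T)=\delta\bigl(x_0+\alpha\bar\beta m^{-1}\psi_\xi(y_0)\bigr),\qquad
m\asymp e^{-\lambda_-t_0},\qquad\delta\asymp e^{\lambda_+(T-t_0)-\lambda_-t_0},
\end{equation}
where the implied constants depend only on $\lambda_\pm$.

\emph{Test function and density.} Let $k:=\max\{1,1/\delta\}$, $\nu:=k\delta\ge1$ and $\varepsilon:=\nu^{-r}/2$. With $\rho_0$ the standard normal density, set
\[
\varphi(x):=\cos x+k^{-s}\sin kx,\qquad
\rho(x):=C_\rho^{-1}\rho_0(x)(1+\varepsilon\cos\nu x)^2 .
\]
Every cosine has positive mean under $\rho_0$, so the normalizing constant satisfies $1\le C_\rho\le9/4$. Let $x_0\sim\rho$ and $y_0\sim\mathcal N(0,n^2\ell^2)$ be independent. The inequality $\min\{2,z\}\le2z^s$ allows $M_\varphi=2$ and $L_\varphi=4$. Similarly,
\[
\|\sqrt\rho(\cdot+v)-\sqrt\rho\|_{L^2}\le\tfrac32\min\{2,|v|\}+\varepsilon\min\{2,\nu|v|\}\le4|v|^r ,
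\]
and the Gaussian factor in $y$ contributes at most $2|v|^r$. If $r=1$, then $|(\log\rho)'(x)|\le|x|+2$ and $\E x_0^2\le9/4$, so Assumption~\ref{ass:smooth} holds with $C_{\nabla f}=5$. The family is therefore admissible.

The value $\mu(0)$ does not depend on $\xi$. Since $\varphi(0)=1$ and $\varphi(\pi)+\varphi(-\pi)=-2$, the observed density can be chosen so that $|\Delta|\ge1/2$.

\emph{The gradient.} Because $\rho$ is even, \eqref{eq:xT} gives
\[
g=\Delta S\sum_ic_i\xi_i,\qquad
S:=\bar\beta m^{-1}k^{-s}\nu\,\E\cos\nu x_0,\qquad c_i:=\E\,\psi(y_0/\ell-i).
\]
Here $c_\psi/n\le c_i\le1/n$, with $c_\psi:=\rho_0(1)\int\psi$. Under $\rho_0$, the means of $\cos\nu x$ and $\cos^3\nu x$ are positive, and that of $\cos^2\nu x$ is at least $1/2$. Expanding the square in $\rho$ yields $\E\cos\nu x_0\ge4\varepsilon/9$. Hence
\begin{equation}\label{eq:S}
S\ge c\,e^{\lambda_-t_0}k^{-s}\nu^{1-r}.
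\end{equation}
For $t_0=0$, $t_0=\min\{t_*,T-1\}$ and $t_0=T-1$, the right side is of order $e^{(1-r)\lambda_+T}$, $e^{\lambda_*T}$ and $e^{(1-s)\lambda_-T}$, respectively. The best of these choices gives $S\ge c\,e^{\gamma(r,s)T}$. Neither $S$ nor $\Delta$ depends on $n$.

\emph{Information.} Draw $\xi$ uniformly. Since $y$ is constant along a characteristic, each answer depends on at most one sign; reveal that sign to the algorithm. Given its random choices and the answers so far, the unrevealed signs remain independent and symmetric.

For (a), take $n=2N$. At least $N$ signs stay unrevealed, so the conditional variance of $g$ is at least
\[
(\Delta S)^2N(c_\psi/n)^2=\frac{(\Delta Sc_\psi)^2}{4N}.
\]
This bounds the mean-square error from below on average over $\xi$, and hence for some $\xi$.

For (b), assume $\|\gh\|_2<\infty$, as otherwise there is nothing to prove. Let $U$ be the sum of the revealed signs. It is the final value of a martingale with $N$ increments bounded by one, so $\E U^2\le N$. By unbiasedness,
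\[
|\Delta|Sc_\psi\le\Bigl|\E\Bigl[g\sum_i\xi_i\Bigr]\Bigr|
=\Bigl|\E\Bigl[\gh\sum_i\xi_i\Bigr]\Bigr|=|\E[\gh\,U]|\le\sqrt N\,\|\gh\|_2 .
\]
On the other hand, $\E g^2\le(\Delta S)^2/n$. The average variance is thus at least $(\Delta S)^2(c_\psi^2/N-1/n)$. Taking $n$ large proves (b).
\end{proof}

Part (b) shows that the noise can be unavoidable even where the signal is negligible. In general, the two do not grow at a common rate.

\begin{remark}[Scope of the lower bound]
(i) If $r+s<1$, let $k\to\infty$ in the construction, with $\nu=k\delta$. The family stays admissible and \eqref{eq:S} diverges. No uniform error bound then exists, even for fixed $T$.

(ii) No choice of test function lowers the rate below $2\lambda_*$. Let $\varphi$ be any bounded Borel function on $\R$ that is not almost everywhere constant. For large $T$, translate the profile $a$ so that $\delta=1$, and take $x_0\sim\mathcal N(x_*,1)$. By \eqref{eq:xT}, the proof applies with $S=\bar\beta m^{-1}(\varphi*\rho_0)'(x_*)$. Gaussian convolution is injective, so this derivative is nonzero for some $x_*$. The data can be chosen with $|\Delta|$ bounded below in terms of $\varphi$, which gives the lower bound $c_\varphi e^{2\lambda_*T}/N$.

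(iii) These are worst-case statements, and the latent spread of the hard family grows with $N$. A particular model may admit smaller errors.
\end{remark}

Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\hline
data & test function & score form & pathwise form & this paper & lower bound\\
\hline
Assumption~\ref{ass:smooth} & $C_b^1$ & $T^2e^{2LT}$ & $e^{2LT}$ & $e^{LT}$ & $e^{LT}$\\
Assumption~\ref{ass:smooth} & $1/2<s<1$ & $T^2e^{2LT}$ & --- & $e^{LT}$ & $e^{LT}$\\
Assumption~\ref{ass:smooth} & $s=1/2$ & $T^2e^{2LT}$ & --- & $T^2e^{LT}$ & $e^{LT}$\\
Assumption~\ref{ass:smooth} & $0\le s<1/2$ & $T^2e^{2LT}$ & --- & $e^{2(1-s)LT}$ & $e^{2(1-s)LT}$\\
$1/2<r<1$ & $1/2<s<1$ & --- & --- & $e^{LT}$ & $e^{LT}$\\
$r=1/2$ & $C_b^1$ & --- & $e^{2LT}$ & $T^2e^{LT}$ & $e^{LT}$\\
$0<r<1/2$ & $C_b^1$ & --- & $e^{2LT}$ & $e^{2(1-r)LT}$ & $e^{2(1-r)LT}$\\
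\hline
\end{tabular}
\caption{Order of the bounds on $N\,\E|\gh-g|^2$ for $T\ge1$ and $\lambda_\pm=L_R=L$. The score and pathwise forms are those of \cite{WJ1,WJ2}. A dash means that the form is not defined on the whole class.}
\label{tab}
\end{table}

\section{Analytical examples}\label{sec:examples}

Both examples satisfy Assumptions~\ref{ass:flow} and~\ref{ass:smooth} with $\lambda_\pm=L_R=1$. They are autonomous, do not depend on $T$, and are evaluated at $\alpha=0$.

\subsection{Example 1: A saddle with a hidden stable mode}\label{sec:saddle}

\paragraph{Model description.}
Let $\dot x=x+\alpha$ and $\dot y=-y+\alpha$, with $q_0\sim\mathcal N(0,I_2)$ and $\varphi(x)=\sin x$.

\paragraph{Results.}
Here $\zeta(t)=-(e^{-t}x_0,\,e^ty_0)$. With $E_T:=e^T-1$, the pathwise and score samples are
\[
Y_{\rm p}=E_T\cos(e^Tx_0),\qquad Y_{\rm s}=\sin(e^Tx_0)\bigl[(1-e^{-T})x_0+E_Ty_0\bigr].
\]
Their common mean $E_T\exp(-e^{2T}/2)$ tends to zero. The variables $\cos(e^Tx_0)$ and $y_0\sin(e^Tx_0)$ are orthogonal, and each has norm at least $1/2$. For every mixing weight $\vartheta\in\R$ and $E_T\ge2$, it follows that
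\[
\|\vartheta Y_{\rm s}+(1-\vartheta)Y_{\rm p}\|_2
\ge\frac{E_T}2\sqrt{\vartheta^2+(1-\vartheta)^2}-|\vartheta|\ge\frac{E_T-2}{2\sqrt2}.
\]
Since $\mu(0)=0$, any fixed datum $\tilde\mu\ne0$ gives a fixed misfit $\Delta\ne0$. By \eqref{eq:hoeff}, the crossed estimator built on any such mixture has variance at least $c\,e^{2T}/N$ for large $T$. Algorithm~\ref{alg} has variance at most $Ce^T/N$ on the same model.

\subsection{Example 2: Contraction followed by expansion}

\paragraph{Model description.}
Let $\dot x=\tanh y\,\sin x+\alpha$ and $\dot y=1$, with $\varphi(x)=\tanh x$. Let $x_0$ be standard normal and $y_0$ an independent standard Cauchy variable.

\paragraph{Results.}
The sensitivity $\pa x(T)=\int_0^T\exp\bigl(\int_t^T\tanh y\cos x\,dt'\bigr)dt$ is positive on every characteristic. For $0<x_0<\pi$,
\[
\tan\frac{x(t)}2=\frac{\cosh y(t)}{\cosh y_0}\tan\frac{x_0}2,\qquad
\pa x(T)=\sin x(T)\int_0^T\frac{dt}{\sin x(t)} .
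\]
For $T\ge2$, the event $\{1\le x_0\le2,\ |y_0+T/2|\le1\}$ has probability at least $c/T^2$. On this event, $\cosh y(T)/\cosh y_0\in[e^{-2},e^2]$, so $x(T)$ lies in a fixed compact subset of $(0,\pi)$. Also $\sin x(t)\le2\tan(x(t)/2)\le Ce^{-T/2}$ for $|t-T/2|\le1$. Since $\varphi'>0$, these facts and \eqref{eq:Ybound} give
\[
c\,T^{-2}e^{T/2}\le\pa\mu\le\|Y\|_2\le Ce^{T/2}.
\]
Thus, on this single analytic flow, every unbiased estimator of $\pa\mu$ has second moment at least $c\,T^{-4}e^{T}$. The branching sample attains this rate, and $O(T^4)$ samples suffice for a fixed relative accuracy.

\section{Conclusion}

One branch per characteristic lowers the variance bound for the crossed gradient estimator from $T^2e^{2L_RT}/N$ to $e^{L_RT}/N$ whenever the test function has H\"older exponent above $1/2$. The estimator remains exactly unbiased and needs no structural assumption on the flow. With a third characteristic, differentiability of the initial density and of the divergence can be dropped as well. The exponent \eqref{eq:gamma} is optimal among all characteristic algorithms, so subexponential guarantees require further structure, such as hyperbolicity or noise.

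The exact power of $T$ at the critical exponents $s=s_*$ and $r=r_*$ is not determined here; it lies between $0$ and $2$. Time discretization and unbounded test functions are also not treated.

\begin{thebibliography}{99}
\bibitem{WJ1} Q.~Wang and G.~Jacobs, \emph{Characteristic sensitivity ensembles for inference of hidden dynamics from marginal observations}, arXiv:2608.06190, August 2026.
\bibitem{WJ2} Q.~Wang and G.~Jacobs, \emph{Inferring hidden dynamics from marginal observations along Liouville characteristics}, revised version of arXiv:2608.06190.
\bibitem{LAH} D.~J. Lea, M.~R. Allen and T.~W.~N. Haine, \emph{Sensitivity analysis of the climate of a chaotic system}, Tellus A 52 (2000), 523--532.
\bibitem{CFTW} N.~Chandramoorthy, P.~Fernandez, C.~Talnikar and Qiqi Wang, \emph{Feasibility analysis of ensemble sensitivity computation in turbulent flows}, AIAA J. 57 (2019); arXiv:1811.08567.
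\bibitem{NiFast} A.~Ni, \emph{Fast differentiation of hyperbolic chaos}, arXiv:2009.00595.
\bibitem{CW} N.~Chandramoorthy and Qiqi Wang, \emph{Efficient computation of linear response of chaotic attractors with one-dimensional unstable manifolds}, arXiv:2103.08816.
\bibitem{NiPath} A.~Ni, \emph{Path-kernel method for differentiating unstable diffusions}, arXiv:2503.00718.
\bibitem{NiScore} A.~Ni, \emph{Divergence-kernel formulas for scores of random dynamical systems}, arXiv:2507.04035.
\bibitem{NiDiv} A.~Ni, \emph{Divergence-kernel method for linear responses and diffusion models}, arXiv:2509.03992.
\bibitem{AM} R.~V. Abramov and A.~J. Majda, \emph{Blended response algorithms for linear fluctuation-dissipation for complex nonlinear dynamical systems}, Nonlinearity 20 (2007), 2793--2821.
\bibitem{Panda} N.~Panda, J.~H. Chaudhry, N.~Klein, J.~Carzon and T.~Butler, \emph{Local stochastic sensitivity analysis for dynamical systems}, AISTATS, PMLR 258 (2025), 4195--4203.
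\bibitem{Mohamed} S.~Mohamed, M.~Rosca, M.~Figurnov and A.~Mnih, \emph{Monte Carlo gradient estimation in machine learning}, J. Mach. Learn. Res. 21 (2020); arXiv:1906.10652.
\bibitem{Oden} K.~D. Oden, \emph{Malliavin calculus as stochastic backpropagation}, arXiv:2602.17013.
\bibitem{Grathwohl} W.~Grathwohl, D.~Choi, Y.~Wu, G.~Roeder and D.~Duvenaud, \emph{Backpropagation through the void: optimizing control variates for black-box gradient estimation}, ICLR, 2018.
\bibitem{NS} Y.~Nesterov and V.~Spokoiny, \emph{Random gradient-free minimization of convex functions}, Found. Comput. Math. 17 (2017), 527--566.
\bibitem{Young} L.~C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math. 67 (1936), 251--282.
\bibitem{RG} C.-H. Rhee and P.~W. Glynn, \emph{Unbiased estimation with square root convergence for SDE models}, Oper. Res. 63 (2015), 1026--1043.
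\bibitem{MH} S.~Ma and H.~Huang, \emph{On the optimal construction of unbiased gradient estimators for zeroth-order optimization}, NeurIPS, 2025; arXiv:2510.19953.
\bibitem{Bakhvalov} N.~S. Bakhvalov, \emph{On the approximate calculation of multiple integrals}, J. Complexity 31 (2015), 502--516; Russian original, 1959.
\bibitem{Hoeffding} W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. 19 (1948), 293--325.
\bibitem{GL} S.~Ghadimi and G.~Lan, \emph{Stochastic first- and zeroth-order methods for nonconvex stochastic programming}, SIAM J. Optim. 23 (2013), 2341--2368.
\end{thebibliography}
\end{document}
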